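\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cond}{Condition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\hl}{\widehat{\lambda}_n}

\begin{document}

\title{A short proof of the limit theorem for degenerate V- and U-statistics
with estimated parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Cupari\'c, Milo\v sevi\'c and
Obradovi\'c on degenerate V-statistics whose kernel depends, possibly
non-smoothly, on an estimated parameter. It rests on one second-moment
computation and the multivariate central limit theorem. The argument also
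covers U-statistics, and it needs neither fourth moments nor a finite weight
measure.
\end{abstract}

{\small\textbf{keywords:} degenerate V-statistics, estimated parameters,
$L^2$-type tests}

\textbf{MSC(2010):} 62E20, 62G20

\section{Introduction}

Many goodness-of-fit statistics are integrated squares of V-statistics. Under a
composite hypothesis they contain an estimator of a nuisance parameter, which
may change their limit law. When the kernel is built from indicators, this
change cannot be found by differentiating the kernel.

After early work on special cases, such as that of Sukhatme \cite{sukhatme},
the problem was treated for non-degenerate U-statistics by Randles
\cite{randles}, and for the integrated square of a sample mean by de Wet and
Randles \cite{dewet}. Cupari\'c, Milo\v sevi\'c and Obradovi\'c
\cite[Theorem 2.1]{cmo} replaced the sample mean by a V-statistic of any order
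$m$, and deduced a companion theorem for U-statistics. They report that Arcones
\cite[Theorem 3]{arcones} obtained a slightly more general form of the
companion by another method; we have not been able to consult that paper. For
recent work on smooth kernels of order two see \cite{bruck}.

The only proof of \cite[Theorem 2.1]{cmo} known to us is the original one. It
passes through an intermediate statistic, splits a squared remainder into three
quadratic terms, and dominates the main one by a V-statistic of order $2m$. The
variance of the latter is a sum of covariances over $4m$-tuples, which are
bounded case by case using fourth moments. The limit law is then taken from the
theory of degenerate V-statistics.

Here we give a proof that needs none of these steps. The statistic is the
squared norm of an $L^2$-valued average, and we linearize the average before
squaring it. The triangle inequality then replaces the quadratic expansion, and
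a single second-moment computation controls every random error term. The same
computation gives the theorem for U-statistics.

The devices themselves are known. The finite cover of the rescaled parameter
goes back to \cite{sukhatme} and is also used in \cite{cmo}. The closest
precedent for our Step 2 is the proof of Theorem 2.3 of van der Vaart and
Wellner \cite{vdvw}, who bound the oscillation over each small ball by an
envelope, for $m=1$ and the supremum norm. There the negligibility of the
fluctuations is a hypothesis, while here it follows from Step 1. Counting tied
indices and projecting are due to Hoeffding \cite{hoeffding}. Treating an
$L^2$-type statistic as a squared norm is standard (see e.g.\ \cite{ebner}).
Fern\'andez and Rivera \cite{fernandez} use this view, with the truncation that
appears in our Step 3, to avoid V-statistic expansions for kernel tests. Our
contribution is to combine these ideas into a short proof of the theorem of
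\cite{cmo}. No result of these papers is assumed.

Let $X_1,X_2,\ldots$ be i.i.d.\ with distribution function $F$, let
$\lambda\in\R^p$ be the true value of the parameter, and let $\hl$ be an
estimator of it. Let $M$ be a $\sigma$-finite Borel measure on $\R$. We write
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of
the separable Hilbert space $\HH=L^2(\R,M)$, $|\cdot|$ for the Euclidean norm,
and $D(\gamma,d)$ for the ball in $\R^p$ with centre $\gamma$ and radius $d$.

Let $h(x_1,\ldots,x_m,t)$ be measurable and symmetric in $x_1,\ldots,x_m$. We
usually suppress $t$, and we write $X_\bi=(X_{i_1},\ldots,X_{i_m})$, where
indices may repeat. Put
\begin{align*}
 \PP_nh&=\frac1{n^m}\sum_{\bi\in\{1,\ldots,n\}^m}h(X_\bi), &
 \PP h&=Eh(X_1,\ldots,X_m),\\
 h^{(1)}(x)&=Eh(x,X_2,\ldots,X_m), &
 N(h)&=\max_{\bi}\big(E\|h(X_\bi)\|^2\big)^{1/2}.
\end{align*}
The maximum is over the finitely many patterns of repeated indices and does not
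depend on $n$. Clearly $N$ is a seminorm, $\|\PP h\|\le N(h)$, and
$N(h)\le N(h')$ whenever $|h|\le h'$ pointwise.

\section{Main results}

Let $g_\gamma=g(x_1,\ldots,x_m,t;\gamma)$ be jointly measurable and symmetric
in $x_1,\ldots,x_m$, and let $\Phi(x_1,\ldots,x_{2m};\gamma)$ be the
symmetrization of
$\langle g_\gamma(x_1,\ldots,x_m),g_\gamma(x_{m+1},\ldots,x_{2m})\rangle$.
The statistic studied in \cite{cmo} is
\begin{equation}\label{V}
 V_n(\hl)=\frac1{n^{2m}}\sum_{i_1,\ldots,i_{2m}=1}^n
 \Phi(X_{i_1},\ldots,X_{i_{2m}};\hl)=\|\PP_ng_{\hl}\|^2 .
\end{equation}
We work under the following conditions.

\begin{cond}\label{c1}
The mean $\mu(\cdot\,;\gamma)=\PP g_\gamma$ exists for $\gamma$ near $\lambda$,
and $\mu(\cdot\,;\lambda)=0$. There is a function $\dot\mu:\R\to\R^p$ with
$K=(\int|\dot\mu|^2dM)^{1/2}<\infty$ such that
\[
 \|\mu(\cdot\,;\gamma)-\dot\mu^T(\gamma-\lambda)\|=o(|\gamma-\lambda|),
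 \qquad\gamma\to\lambda .
\]
\end{cond}

\begin{cond}\label{c2}
For some $\alpha$ with $E\alpha(X_1)=0$ and $E|\alpha(X_1)|^2<\infty$,
\[
 \hl=\lambda+\frac1n\sum_{i=1}^n\alpha(X_i)+o_p(n^{-1/2}).
\]
\end{cond}

\begin{cond}\label{c3}
The pointwise suprema
$w_{\gamma,d}=\sup_{\gamma'\in D(\gamma,d)}|g_{\gamma'}-g_\gamma|$ are
measurable, and
\begin{itemize}
\item[(a)] there is a constant $L$ such that $\|\PP w_{\gamma,d}\|\le Ld$
for all balls $D(\gamma,d)$ inside a fixed neighbourhood of $\lambda$;
\item[(b)] $N(w_{\lambda,d})\to0$ as $d\to0$.
\end{itemize}
\end{cond}

These follow from Conditions 1--3 of \cite{cmo}. The first two are
restatements, with $\dot\mu=d_1\mu(\cdot\,;\lambda)$, and measurability is
implicit there. Condition \ref{c3}(a) is the first half of their Condition 3,
kept only for distinct indices. The second half requires
$\int E[w_{\gamma,d}^4(X_\bi,t)]\,dM(t)\to0$ as $d\to0$, for every $\bi$. Since
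$M$ is finite in \cite{cmo}, the Cauchy--Schwarz inequality
\[
 E\|w_{\lambda,d}(X_\bi)\|^2\le
 \Big(M(\R)\int E[w_{\lambda,d}^4(X_\bi,t)]\,dM(t)\Big)^{1/2}
\]
gives Condition \ref{c3}(b).

As in \cite{dewet,cmo}, we compare \eqref{V} with a statistic that does not
involve the estimator. Put
\begin{align*}
 g_*(x_1,\ldots,x_m)&=g_\lambda(x_1,\ldots,x_m)
      +\frac1m\sum_{k=1}^m\dot\mu^T\alpha(x_k),\\
 \Phi_*(x_1,\ldots,x_{2m};\lambda)&=
      \langle g_*(x_1,\ldots,x_m),g_*(x_{m+1},\ldots,x_{2m})\rangle .
\end{align*}
The V-statistic with kernel $\Phi_*$ is $V_n^*(\lambda)=\|\PP_ng_*\|^2$. Let
$\varphi_2^*(x,y)$ be the second projection of the symmetrization of $\Phi_*$,
that is, its mean when two arguments are fixed at $x$ and $y$. As $\PP g_*=0$,
only the $m^2$ pairs of positions that put $x$ and $y$ in different factors
contribute. Hence
\begin{equation}\label{phi2}
 \binom{2m}2\varphi_2^*(x,y)=\langle\psi(x),\psi(y)\rangle,
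 \qquad\text{where}\quad
 \psi=mg_*^{(1)}=mg_\lambda^{(1)}+\dot\mu^T\alpha .
\end{equation}
Let $\{\upsilon_k^*\}$ be the eigenvalues, with multiplicity, of the operator
\[
 A^*q(x)=\int\varphi_2^*(x,y)q(y)\,dF(y)
\]
on $L^2(F)$, and let $Z_1,Z_2,\ldots$ be independent standard normal variables.
The next theorem contains \cite[Theorem 2.1]{cmo}. The further assumptions made
there, $E\Phi_*^2<\infty$ and $E(\varphi_2^*)^2>0$, need not be imposed.

\begin{theorem}\label{thmV}
Let Conditions \ref{c1}--\ref{c3} hold, and let
$E\Phi_*(X_{i_1},\ldots,X_{i_{2m}};\lambda)<\infty$ for all
$i_1,\ldots,i_{2m}$. Then
\[
 n\big(V_n(\hl)-V_n^*(\lambda)\big)\stackrel{P}{\to}0
 \qquad\text{and}\qquad
 nV_n(\hl)\stackrel{D}{\to}\binom{2m}2\sum_{k}\upsilon_k^*Z_k^2 .
\]
\end{theorem}

\begin{proof}
Since $\Phi_*(X_\bi,X_\bi;\lambda)=\|g_*(X_\bi)\|^2$, we have $N(g_*)<\infty$,
and hence $N(g_\lambda)<\infty$. By Condition \ref{c3}(b), almost surely
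$g_\gamma(X_\bi)\in\HH$ for all $\bi$ and all $\gamma$ in a fixed ball around
$\lambda$.

\medskip\noindent\emph{Step 1: a second moment.}
Let $N(f)<\infty$ and $\PP f=0$. Every term of the sum in
\[
 E\|\PP_nf\|^2=\frac1{n^{2m}}\sum_{\bi,\bj}E\langle f(X_\bi),f(X_\bj)\rangle
\]
is at most $N(f)^2$. A \emph{tie} is a pair of positions of the $2m$-tuple
$(\bi,\bj)$ that hold the same index. By independence, conditioning on the
shared observation if there is one,
\begin{equation}\label{ties}
 E\langle f(X_\bi),f(X_\bj)\rangle=
 \begin{cases}
  0 & \text{if there is no tie, or the only tie is inside $\bi$ or $\bj$},\\
  E\|f^{(1)}(X_1)\|^2 & \text{if the only tie joins $\bi$ to $\bj$}.
 \end{cases}
\end{equation}
At most $\binom{2m}2n^{2m-1}\le2m^2n^{2m-1}$ tuples have a tie. Taking
$f=h-\PP h$, so that $N(f)\le2N(h)$, we get
\begin{equation}\label{var}
 nE\|\PP_nh-\PP h\|^2\le8m^2N(h)^2\qquad\text{whenever }N(h)<\infty .
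\end{equation}
Only $O(n^{2m-2})$ tuples have more than one tie, so
$E\|\PP_nf\|^2=O(n^{-2})$ if $f^{(1)}=0$. This applies to
$f=g_*-\frac1m\sum_{k=1}^m\psi(x_k)$, because $E\psi(X_1)=0$ and
$E\|\psi(X_1)\|^2\le m^2N(g_*)^2$. Therefore
\begin{equation}\label{proj}
 \|\sqrt n\,\PP_ng_*-S_n\|\stackrel{P}{\to}0,
 \qquad\text{where}\quad S_n=\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i).
\end{equation}

\medskip\noindent\emph{Step 2: removing the estimator.}
Let $\Delta_\gamma=g_\gamma-g_\lambda-\dot\mu^T(\gamma-\lambda)$. Fix
$s\in\R^p$ and $\delta>0$, and put
\[
 \gamma_n=\lambda+s/\sqrt n,\qquad
 w_n=w_{\gamma_n,\delta/\sqrt n},\qquad
 d_n=(|s|+\delta)/\sqrt n .
\]
Then $w_n\le2w_{\lambda,d_n}$ and
$|\Delta_{\gamma_n}|\le w_{\lambda,d_n}+d_n|\dot\mu|$, so $N(w_n)$ and
$N(\Delta_{\gamma_n})$ tend to zero by Condition \ref{c3}(b). For
$\gamma\in D(\gamma_n,\delta/\sqrt n)$ we have
$|\Delta_\gamma-\Delta_{\gamma_n}|\le w_n+\delta|\dot\mu|/\sqrt n$ pointwise,
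and the average $\PP_n$ preserves pointwise inequalities. Thus
\begin{align}
 \sup_{\gamma\in D(\gamma_n,\delta/\sqrt n)}\sqrt n\,\|\PP_n\Delta_\gamma\|
 &\le\sqrt n\,\|\PP_n\Delta_{\gamma_n}\|+\sqrt n\,\|\PP_nw_n\|+K\delta\notag\\
 &=\sqrt n\,\|\PP\Delta_{\gamma_n}\|+\sqrt n\,\|\PP w_n\|+K\delta+o_p(1)\notag\\
 &\le(L+K)\delta+o_p(1).\label{ball}
\end{align}
The second line uses \eqref{var}, and the third uses Conditions \ref{c1} and
\ref{c3}(a).

Given $\varepsilon,R>0$, choose $\delta$ with $(L+K)\delta<\varepsilon$ and
cover $\{u\in\R^p:|u|\le R\}$ by finitely many balls $D(s,\delta)$. Applying
\eqref{ball} to each of them gives
\[
 \limsup_{n\to\infty}\Pr\{\sqrt n\,\|\PP_n\Delta_{\hl}\|>\varepsilon\}
 \le\limsup_{n\to\infty}\Pr\{\sqrt n\,|\hl-\lambda|>R\}.
\]
By Condition \ref{c2} the right-hand side tends to zero as $R\to\infty$. Using
that condition once more,
\begin{equation}\label{lin}
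 \sqrt n\,\|\PP_ng_{\hl}-\PP_ng_*\|
 \le\sqrt n\,\|\PP_n\Delta_{\hl}\|
 +K\sqrt n\,\Big|\hl-\lambda-\frac1n\sum_{i=1}^n\alpha(X_i)\Big|
 \stackrel{P}{\to}0 .
\end{equation}

\medskip\noindent\emph{Step 3: the limit law.}
Define $T:\HH\to L^2(F)$ by $Tu(x)=\langle\psi(x),u\rangle$. By Parseval's
identity its squared Hilbert--Schmidt norm is $E\|\psi(X_1)\|^2<\infty$. So
$\HH$ has an orthonormal basis $\{e_k\}$ with $T^*Te_k=\rho_ke_k$ and
$\rho_k\ge0$. The adjoint is $T^*q=E[q(X_1)\psi(X_1)]$, whence
$TT^*=\binom{2m}2A^*$ by \eqref{phi2}. The operators $T^*T$ and $TT^*$ have the
same non-zero eigenvalues, with multiplicity. Hence the non-zero $\rho_k$ are
the non-zero numbers $\binom{2m}2\upsilon_k^*$, and
\begin{equation}\label{trace}
 \binom{2m}2\sum_k\upsilon_k^*=\sum_k\rho_k=E\|\psi(X_1)\|^2<\infty .
\end{equation}
The variables $\langle\psi(X_1),e_k\rangle=Te_k(X_1)$ are centred and
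uncorrelated, with variances $\rho_k$. For each $l$, the multivariate central
limit theorem therefore gives
\[
 \sum_{k\le l}\langle S_n,e_k\rangle^2\stackrel{D}{\to}\sum_{k\le l}\rho_kZ_k^2 .
\]
On either side, the sum over $k>l$ is non-negative with mean
$\sum_{k>l}\rho_k$, which does not depend on $n$ and tends to zero as
$l\to\infty$. Testing against bounded Lipschitz functions, we conclude that
$\|S_n\|^2\stackrel{D}{\to}\sum_k\rho_kZ_k^2$.

In particular $\|S_n\|=O_p(1)$. By \eqref{proj} and \eqref{lin}, both
$nV_n^*(\lambda)$ and $nV_n(\hl)$ equal $\|S_n\|^2+o_p(1)$, and both assertions
follow.
\end{proof}

\begin{remark}
As in \cite{cmo}, the kernel $\Phi_*$ is not symmetrized. The theorem also
holds if the moment assumption is imposed on its symmetrization. Indeed, fix
$\bi$, and for $J\subset\{1,\ldots,m\}$ let
$G_J=\sum_{a\in J^m}g_*(X_{i_{a_1}},\ldots,X_{i_{a_m}})$. Then $\|G_J\|^2$ is a
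finite sum of values of the symmetrized kernel, so it has finite mean. By
inclusion--exclusion, $m!\,g_*(X_\bi)=\sum_J(-1)^{m-|J|}G_J$. Thus
$N(g_*)<\infty$, which was the only use of the assumption.
\end{remark}

\subsection{U-statistics}

The U-statistic with the same kernel is
\[
 U_n(\hl)=\binom n{2m}^{-1}\sum_{i_1<\cdots<i_{2m}}
 \Phi(X_{i_1},\ldots,X_{i_{2m}};\hl).
\]
Define the operator $A$ and its eigenvalues $\{\upsilon_k\}$ like $A^*$ and
$\{\upsilon_k^*\}$, with $g_\lambda$ in place of $g_*$. The next theorem
contains \cite[Theorem 2.2]{cmo}.

\begin{theorem}\label{thmU}
Under the assumptions of Theorem \ref{thmV},
\[
 nU_n(\hl)\stackrel{D}{\to}\binom{2m}2\sum_k(\upsilon_k^*Z_k^2-\upsilon_k).
\]
\end{theorem}

\begin{proof}
Consider the symmetric bilinear form
\[
 B_n(f,h)=\frac1{n^{2m-1}}\sum_{(\bi,\bj)\text{ has a tie}}
 \langle f(X_\bi),h(X_\bj)\rangle .
\]
By the count in Step 1, $E|B_n(f,h)|\le2m^2N(f)N(h)$. Separating the tuples
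with a tie in \eqref{V} gives
\begin{equation}\label{VU}
 nV_n(\hl)=\frac{n(n-1)\cdots(n-2m+1)}{n^{2m}}\,nU_n(\hl)+B_n(g_{\hl},g_{\hl}).
\end{equation}
Let $v_n=w_{\lambda,n^{-1/4}}$. With probability tending to one,
$\hl\in D(\lambda,n^{-1/4})$, and then
\[
 |B_n(g_{\hl},g_{\hl})-B_n(g_\lambda,g_\lambda)|
 =|B_n(g_{\hl}-g_\lambda,g_{\hl}+g_\lambda)|
 \le B_n(v_n,2|g_\lambda|+v_n).
\]
The mean of the right-hand side tends to zero by Condition \ref{c3}(b).

Tuples with more than one tie contribute $O_p(1/n)$ to
$B_n(g_\lambda,g_\lambda)$. For the rest we use the law of large numbers for
U-statistics \cite[Section 5.4]{serfling}: the average of an integrable kernel
over all tuples of distinct indices converges almost surely to its mean. For a
fixed pair of positions, the tuples with that single tie contribute such an
average, of order $2m-1$, times a factor tending to one. By \eqref{ties} its
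limit is $E\|g_\lambda^{(1)}(X_1)\|^2$ for $m^2$ of the pairs and zero for the
others. Hence
\[
 B_n(g_{\hl},g_{\hl})\stackrel{P}{\to}m^2E\|g_\lambda^{(1)}(X_1)\|^2
 =\binom{2m}2\sum_k\upsilon_k ,
\]
where the equality is \eqref{trace} with $g_\lambda$ in place of $g_*$. Now
apply Theorem \ref{thmV} and Slutsky's theorem to \eqref{VU}.
\end{proof}

\section{Application}

Theorems \ref{thmV} and \ref{thmU} apply whenever those of \cite{cmo} do. The
following variants of the two examples in that paper use the weaker conditions.
The first assumes only second moments, and the second has an infinite weight
measure.

\subsubsection*{Example 1}

Suppose that under the null hypothesis
$\omega_1(X_1,\ldots,X_m)\stackrel{d}{=}\omega_2(X_1,\ldots,X_m)$, where
$\omega_1$ and $\omega_2$ are homogeneous of degree one. Let the sample be
multiplied by an estimated scale factor $\hl$ satisfying Condition \ref{c2}. To
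compare the integrated survival functions of the two sides, take $M$ finite and
let $g_\gamma$ be the symmetrization of
\[
 (\gamma\omega_1-t)_+-(\gamma\omega_2-t)_+ .
\]
Let $\Omega$ be the symmetrization of $|\omega_1|+|\omega_2|$, and assume that
$E\Omega^2(X_\bi)<\infty$ for all $\bi$. The bounds $w_{\gamma,d}\le d\,\Omega$
and $|g_\lambda|\le|\lambda|\Omega$ give Condition \ref{c3} and
$N(g_\lambda)<\infty$. By equidistribution $\mu(t;\gamma)\equiv0$, so Condition
\ref{c1} holds with $\dot\mu=0$, and $g_*=g_\lambda$. Both theorems apply with
$\upsilon_k^*=\upsilon_k$, so estimating the scale does not change the limit.

\subsubsection*{Example 2}

Let $X_i$ be normal with unknown mean $\lambda$ and unit variance, and let
$\hl$ be the sample mean. For the centred sample, consider the squared distance
in $L^2(\R,dt)$ between the empirical distribution functions of the values
$(x_i+x_j)/\sqrt2$ and of the values $x_i$. It is shift invariant, so take
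$\lambda=0$. With $c=\sqrt2-1$ and $y=(x_1+x_2)/\sqrt2$, this distance is
\eqref{V} for $m=2$, $dM(t)=dt$ and
\[
 g(x_1,x_2,t;\gamma)=I\{y\le t+c\gamma\}
 -\tfrac12I\{x_1\le t\}-\tfrac12I\{x_2\le t\}.
\]

Let $\phi=F'$ be the standard normal density. Then
$\mu(t;\gamma)=F(t+c\gamma)-F(t)$. Taylor's formula with integral remainder and
Minkowski's inequality give
$\|\mu(\cdot\,;\gamma)-c\gamma\phi\|\le\frac12c^2\gamma^2\|\phi'\|$, so
Condition \ref{c1} holds with $\dot\mu=c\phi$. Condition \ref{c2} holds with
$\alpha(x)=x$. From $w_{\gamma,d}\le I\{|y-t-c\gamma|\le cd\}$ we get
\[
 \|\PP w_{\gamma,d}\|\le2cd\,\|\phi\|,\qquad N(w_{\gamma,d})^2\le2cd,
\]
which gives Condition \ref{c3}. Finally,
$\|g_0(x_1,x_2)\|^2\le\frac12(|y-x_1|+|y-x_2|)$, so $N(g_*)<\infty$, and the
moment assumption follows from the Cauchy--Schwarz inequality. Both theorems
apply, with $\varphi_2^*(x,x')=\frac16\int\psi(x,t)\psi(x',t)\,dt$ and
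\[
 \psi(x,t)=2F(\sqrt2\,t-x)-F(t)-I\{x\le t\}+cx\phi(t).
\]

\end{document}
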